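# How Much Damping Does a Random Oscillators Network Need? An Exact Law for Linear Filtering of Gaussian White Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The Random Oscillators Network (RON) couples its units through their positions only. Its update therefore shrinks volumes by a factor $e^{-\Delta}$ that depends on the dampings and not on the weights. We ask what accuracy a given total damping $\Delta$ can buy. For scalar Gaussian white input, linear target filters and individually stable oscillators, we prove four results. 1) The least mean-square error over all RONs with the echo state property, of any size and with any readout of the positions, is the minimum of an explicit convex functional over Schur functions. At every lag, the least recall error is $e^{-2\Delta}$. 2) For targets with $L$ taps, $L+3$ oscillators and a linear readout come arbitrarily close to this minimum. 3) For linearised RONs, the highest memory level sustainable over arbitrarily many lags is $1-e^{-2\Delta}$, but only $\tanh\Delta$ if the dampings are equal. 4) For linearised RONs with vanishing time step, bounded parameters and $\Delta$ converging to a finite positive limit, equal dampings leave no memory at any fixed lag. With unequal dampings a positive amount can survive, and we find the optimum.

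## 1 INTRODUCTION

Ceni et al. (2024) obtained the RON from the coupled oscillatory RNN (coRNN) of Rusch and Mishra (2021). They froze the weights, removed the coupling through velocities, and gave each oscillator its own stiffness and damping. They also showed that a small time step places the Jacobian near the identity, and they recommend working at this edge of stability.

Removing the velocity coupling has a consequence that their analysis does not use: the determinant of the Jacobian no longer depends on the weights, the state or the input. A bounded system that barely contracts volumes has little room to record new inputs. This suggests two questions. *How accurate can a RON be with a given total damping? Does it matter whether the damping is shared equally?*

We answer these questions for linear filtering of scalar Gaussian white noise, the usual setting for memory capacity. The oscillators are assumed stable when uncoupled. Our contributions are the following.

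- We prove a lower bound on the error that holds for all weights and all measurable readouts (Theorem 3.1). A time-averaged version needs no stability of the coupled network, provided that the initial state has a bounded, compactly supported density.
- We show that two-layer RONs with linear readouts come arbitrarily close to the bound (Theorem 3.2). For recall of the current input, the bound is sharp for every size and every list of dampings (Proposition 3.4).
- For linearised RONs, we determine what is lost with equal dampings. The loss is a factor $1+e^{-2\Delta}$ in sustained memory (Theorem 4.1). In the small-step regime with bounded parameters, all memory at fixed lags is lost (Theorem 4.2).

The paper is theoretical, and all proofs are in the appendices.

## 2 FROM OSCILLATORS TO TOTAL DAMPING

We first rewrite the RON as a second-order recursion. We then define the tasks and the linearised model.

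### 2.1 RON as a second-order recursion

A RON with $N$ oscillators, step $\tau>0$, stiffnesses $\gamma_j$ and dampings $\varepsilon_j$ evolves by

$$y_{k+1}=y_k+\tau z_{k+1},\qquad z_{k+1}=z_k+\tau\big(\tanh(Wy_k+Vu_{k+1}+b)-\gamma\odot y_k-\varepsilon\odot z_k\big).$$

Put $\beta_j=1-\tau\varepsilon_j$ and $\alpha_j=1+\beta_j-\tau^2\gamma_j$. Eliminating $z$ gives

$$y_{k+1}=\alpha\odot y_k-\beta\odot y_{k-1}+\tau^2\tanh(Wy_k+Vu_{k+1}+b).\tag{1}$$

We assume throughout that

$$0<\tau\varepsilon_j<1,\qquad 0<\tau^2\gamma_j<4-2\tau\varepsilon_j .\tag{2}$$

Equivalently, $\beta_j>0$ and $p_j(q)=1-\alpha_jq+\beta_jq^2$ has no zero in the closed unit disc. For any $\tau$, every such quadratic comes from an oscillator.

**Definition 2.1. Total damping.** The total damping of a RON is $\Delta=-\sum_j\log(1-\tau\varepsilon_j)$. We write $D=e^{-\Delta}=\prod_j\beta_j$.

For fixed input, (1) is a diffeomorphism of the state $x_k=(y_k,y_{k-1})$. Its Jacobian determinant has modulus $D$ everywhere.

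### 2.2 Filtering tasks

The inputs $u_k$, $k\in\mathbb Z$, are independent standard Gaussian scalars. A target is an element $T=\sum_{\ell\ge0}T_\ell q^\ell$ of the Hardy space $H^2$ with real coefficients. The desired output is $(T*u)_k=\sum_\ell T_\ell u_{k-\ell}$. We write $\langle\cdot,\cdot\rangle$ for the inner product of coefficient sequences, and $\mu$ for normalised arc length on the unit circle.

A RON has the *echo state property* (ESP) if it has a solution $x_k=U(u_k,u_{k-1},\dots)$, with $U$ measurable, that the solution from each initial state approaches in probability. Along this stationary solution, define

$$\mathcal E(T)=\inf_f\ \mathbb E\big[((T*u)_k-f(y_k))^2\big],$$

where $f$ ranges over all measurable functions. Let $\mathcal E_{\rm lin}(T)$ be the infimum over linear $f$. The memory at lag $\ell$ is $m(\ell)=1-\mathcal E(q^\ell)$.

### 2.3 Linearised RON

Setting $b=0$ and replacing $\tanh$ by the identity gives the *linearised RON*

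$$y_{k+1}=Ay_k-By_{k-1}+\tau^2Vu_{k+1},\qquad A=\operatorname{diag}(\alpha)+\tau^2W,\quad B=\operatorname{diag}(\beta).$$

We call it stable if $p(q)=\det(I-Aq+Bq^2)$ has no zero in the closed unit disc. All variables are then jointly Gaussian, so $\mathcal E=\mathcal E_{\rm lin}$. This error is the squared distance from $T$ to the span of the entries of $(I-Aq+Bq^2)^{-1}V$.

## 3 ERROR ANALYSIS AT FIXED TOTAL DAMPING

Let $\mathcal S_\Delta$ be the set of analytic functions $\varphi$ on the unit disc with real Taylor coefficients, $|\varphi|\le1$ and $\varphi(0)=e^{-\Delta}$. Define

$$Q_\varphi(T)=\sum_{i\ge0}\langle q^i\varphi,T\rangle^2+\frac{\langle\varphi,qT\rangle^2}{1-\varphi(0)^2},\qquad \mathcal E^*(T,\Delta)=\min_{\varphi\in\mathcal S_\Delta}Q_\varphi(T).\tag{3}$$

Maximising a quadratic in $c$ shows that

$$Q_\varphi(T)=\max_{c\in\mathbb R}\Big[\sum_{i\ge0}\langle q^i\varphi,c+qT\rangle^2-c^2\Big].\tag{4}$$

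Since multiplication by $\varphi$ is a contraction, $0\le Q_\varphi(T)\le\|T\|^2$. Truncating $T$ then shows that $Q_\varphi(T)$ is continuous under coefficientwise convergence of $\varphi$. The set $\mathcal S_\Delta$ is compact for this convergence, so the minimum in (3) exists.

**Theorem 3.1. Lower bound.** *Consider a RON with total damping $\Delta$ and arbitrary $N,W,V,b$.*

1. *If it has the ESP, there is $\varphi\in\mathcal S_\Delta$ such that $\mathcal E(T)\ge Q_\varphi(T)$ for all $T$.*
2. *With or without the ESP, let $x_0$ be independent of the input and have a bounded, compactly supported density. Let $\mathcal E_k(T)$ be the least error of a measurable readout of $y_k$. Then $\liminf_n\frac1n\sum_{k<n}\mathcal E_k(T)\ge\mathcal E^*(T,\Delta)$.*

The weights may be random or trained, as long as they are fixed during the run. Every $\varphi$ in the bound can be approached, by one network for many targets at once.

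**Theorem 3.2. Attainment.** *Let $\tau,\Delta,\delta>0$, $\varphi\in\mathcal S_\Delta$ and $L\ge1$. There is a two-layer RON with step $\tau$, the ESP, total damping $\Delta$ and at most $L+3$ oscillators such that*

$$\mathcal E_{\rm lin}(T)\le Q_\varphi(T)+\delta\|T\|^2\quad\text{for all polynomials $T$ of degree less than $L$.}$$

**Corollary 3.3. The damping–error law.** *For every $T\in H^2$, the infima of $\mathcal E(T)$ and of $\mathcal E_{\rm lin}(T)$ over all RONs with the ESP and total damping $\Delta$ both equal $\mathcal E^*(T,\Delta)$. In particular, for $\ell\ge0$ and $0<|a|<1$,*

$$\mathcal E^*(q^\ell,\Delta)=e^{-2\Delta},\qquad \mathcal E^*\Big(\frac{\sqrt{1-a^2}}{1-aq},\Delta\Big)=\frac{1-a^2}{e^{2\Delta}-a^2}.$$

On these tasks, therefore, neither nonlinear dynamics nor nonlinear readouts make better use of damping than a nearly linear network does.

For a polynomial target, $\mathcal E^*$ is the value of a semidefinite program. Indeed, $\varphi_0,\dots,\varphi_L$ are the first coefficients of a function bounded by one exactly when their lower triangular Toeplitz matrix is a contraction (Schur, 1917).

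Corollary 3.3 lets the size and the individual dampings vary. For the simplest task they can be prescribed.

**Proposition 3.4.** *Fix $N$, $\tau$ and $\varepsilon_1,\dots,\varepsilon_N\in(0,1/\tau)$. The infimum of $\mathcal E(1)$ over all $\gamma,W,V,b$ satisfying (2) and the ESP is $\prod_j(1-\tau\varepsilon_j)^2$.*

For equal dampings, the optimal network that we find is uncoupled. Its stiffnesses are determined by the zeros of a continuous $q$-Hermite polynomial.

**Remark 3.5 (Guideline).** Recall error $\delta$ at any one lag requires $\Delta\ge\frac12\log(1/\delta)$. For example, take $N=100$, $\tau=0.01$ and $\varepsilon_j=0.5$. Whatever its weights, such a RON with the ESP leaves more than 36% of the variance of each input unexplained. The Leaky-ESN corresponds to $\tau\varepsilon_j=1$, that is, $\Delta=\infty$. In coRNN the velocity weights enter the determinant. Our bound constrains neither model.

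## 4 EQUAL AND UNEQUAL DAMPINGS

This section concerns stable linearised RONs. A reservoir is usually fixed before its task is known, so we first ask how much memory it can keep at many lags at once. For a class of networks with total damping $\Delta$, define the *plateau*

$$\lim_{L\to\infty}\ \sup_{\text{networks}}\ \min_{\ell<L}\ m(\ell).$$

**Theorem 4.1.** *Over all stable linearised RONs with total damping $\Delta$, the plateau is $1-e^{-2\Delta}$, and two distinct damping values suffice. Over those with $\varepsilon_1=\dots=\varepsilon_N$, and arbitrary size, stiffnesses and weights, it is $\tanh\Delta$.*

The ratio of the two values is $1+e^{-2\Delta}$. Unequal dampings thus double the plateau as $\Delta\to0$, and halve the corresponding error as $\Delta\to\infty$.

The gap is larger in the near-identity regime of Ceni et al. (2024). Put

$$\psi_\Delta(q)=\exp\Big(-\Delta\,\frac{1+q}{1-q}\Big).$$

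**Theorem 4.2.** *Consider stable linearised RONs with $\tau\to0$, with $\gamma_j$, $\varepsilon_j$ and $\|W\|$ uniformly bounded, and with total damping tending to $\Delta\in(0,\infty)$.*

1. *For every $T$, $\liminf\mathcal E(T)\ge Q_{\psi_\Delta}(T)$. Some such family, with two damping values in each network, has $\mathcal E(T)\to Q_{\psi_\Delta}(T)$ for all $T$. In particular, the best limit of $m(0)$ is*
$$(1-e^{-2\Delta})\Big(1-\frac{\Delta^2}{\sinh^2\Delta}\Big)>0.$$
2. *If each network has equal dampings, then $\mathcal E(T)\to\|T\|^2$ for every $T$.*
3. *Let $W=0$, let $V$ have nonzero entries, and let $N=\lfloor\kappa/\tau\rfloor$ with $\kappa>0$. Draw the pairs $(\gamma_j,\varepsilon_j)$ independently and uniformly from a bounded rectangle in $(0,\infty)^2$ whose interior contains a point with $4\gamma>\varepsilon^2$. Then there is $c>0$ such that $\mathbb P(m(0)\ge c)\to1$.*

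Part 3 uses the uniform sampling of stiffnesses and dampings proposed for the RON. If the sampled dampings are replaced by their mean, the limiting total damping is unchanged, but part 2 gives $m(0)\to0$. No spread of bounded stiffnesses and no coupling of bounded norm can repair this.

## 5 RELATED WORKS

**Memory of reservoirs.** The classical limits count state variables and concern linear readouts (Jaeger, 2002; Dambre et al., 2012; Gonon et al., 2020). François et al. (2025) prove that a linear recurrence of order $S$ has error at least $1-S/(\ell+1)$ at lag $\ell$, by a computation involving a Blaschke product. Our bound stays positive however many oscillators share the damping, and it covers nonlinear dynamics and readouts. The value "one minus the squared determinant" already appears in the memory function of the linear cycle reservoir (Rodan and Tiňo, 2011). Corollary 3.3 shows that no RON with the ESP exceeds it.

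**Oscillator networks.** Lanthaler et al. (2023) prove universality of undamped oscillators started at rest, on finite time intervals. Our results concern indefinite operation. Boyer et al. (2025) show that learnable damping improves oscillatory state-space models. Munigety (2026) argues that weak damping hinders training through chaos, whereas our obstruction applies to stable networks too. Uniform viscous damping is known to impose spectral symmetries (Dressler, 1988), and proportional damping restricts the responses of elastic networks (Gondolo and Guevara Vasquez, 2013). We know of no earlier computation of the resulting loss of memory.

**Tools.** That volume contraction pays for information goes back to Landauer (1961). Mathematical forms appear in Ledrappier (1984) and Ruelle (1996), and the first step of Appendix A is a simple instance. Projection onto model spaces is standard in system identification (Heuberger et al., 2005). The factorisation in Appendix A is in the spirit of displacement structure (Kailath and Sayed, 1995). To our knowledge, the exact law (3) for nonlinear networks and the results of Section 4 are new.

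## 6 CONCLUSION AND FUTURE WORKS

For linear filtering of scalar Gaussian white noise, total damping determines the best accuracy of a RON with the ESP. In the linearised model, equal dampings waste part of this resource, and in the small-step regime they waste all of it at fixed lags.

Our constructions use small input weights and possibly very large readout weights, and we do not study their sensitivity to noise. We also leave open whether Section 4 extends to nonlinear networks, and what replaces (3) for correlated inputs or nonlinear targets.

## A Proof of Theorem 3.1

Start the network as in part 2. Define the quadratic forms

$$C_k(T)=\mathbb E\operatorname{Var}\big((T*u)_k\mid x_k\big),\qquad 0\le C_k(T)\le\|T\|^2 .$$

**Step 1: the current input.** Each oscillator is a stable filter with bounded forcing, so all the $x_k$ lie in one bounded set. Each $x_k$ has a bounded density. Hence the differential entropies $h(x_k)$ are finite and uniformly bounded above.

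The input $u_k$ is independent of $x_{k-1}$, and the update is a diffeomorphism with determinant of modulus $D$. Thus $h(x_k\mid u_k)=h(x_{k-1})-\Delta$, and

$$I(u_k;x_k)=h(x_k)-h(x_{k-1})+\Delta .$$

Gaussians maximise entropy at fixed variance, so $C_k(1)\ge e^{-2I(u_k;x_k)}$. Telescoping and Jensen's inequality give

$$\liminf_n\frac1n\sum_{k=1}^nC_k(1)\ge D^2.\tag{5}$$

**Step 2: one step of time.** For real $c$, we have $((c+qT)*u)_k=cu_k+(T*u)_{k-1}$. Therefore

$$C_{k-1}(T)\le C_k(c+qT)\le c^2+\mathcal E_{k-1}(T).\tag{6}$$

The left inequality holds because $x_k$ is a function of $(x_{k-1},u_k)$, and $u_k$ is independent of the past. The right one holds because $y_{k-1}$ is a component of $x_k$.

Any sequence of horizons $n\to\infty$ has a subsequence along which $\frac1n\sum_{k=1}^nC_k$ converges pointwise to a quadratic form $C$. Let $\bar{\mathcal E}(T)$ be the lower limit of $\frac1n\sum_{k<n}\mathcal E_k(T)$ along this subsequence. By (5) and (6),

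$$C(1)\ge D^2,\qquad C(T)\le C(c+qT)\le c^2+\bar{\mathcal E}(T).\tag{7}$$

**Step 3: a Schur function.** Write $C(\cdot,\cdot)$ for the associated bilinear form. Define $\chi\in H^2$ by $\langle\chi,T\rangle=C(1,T)/\sqrt{C(1)}$. Then $\chi(0)=\sqrt{C(1)}\ge D$.

Let $ST=(T-T_0)/q$. Completing the square and using (7) gives

$$C(T)-\langle\chi,T\rangle^2=\min_cC(c+qST)\ge C(ST).$$

Iterating this inequality,

$$\sum_{i\ge0}\langle q^i\chi,T\rangle^2\le C(T)\le\|T\|^2 .$$

By duality, $\|g\chi\|\le\|g\|$ for real polynomials $g$, and hence for complex ones. So $|\chi|\le1$, and $\varphi=D\chi/\chi(0)$ belongs to $\mathcal S_\Delta$. It also satisfies $\sum_i\langle q^i\varphi,T\rangle^2\le C(T)$. Applying this to $c+qT$, and using (7) and (4), we get

$$\bar{\mathcal E}(T)\ge Q_\varphi(T)\quad\text{for all }T.$$

**Step 4: conclusion.** For part 2, start from horizons that realise the lower limit for the given $T$.

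For part 1, let $f$ be bounded and Lipschitz. By the ESP, its error at time $k$ tends to its stationary error. Such $f$ are dense in $L^2$ of the stationary law of $y_k$. Hence $\limsup_k\mathcal E_k(T)\le\mathcal E(T)$, and $\mathcal E(T)\ge\bar{\mathcal E}(T)\ge Q_\varphi(T)$. ∎

## B Proof of Theorem 3.2 and Corollary 3.3

We need three lemmas. Let $\mathcal P_d$ denote the real polynomials of degree at most $d$.

**Lemma B.1.** *Let $p$ be a real polynomial of degree $2n$, with $p(0)=1$ and no zero in the closed unit disc. Put $p^*(q)=q^{2n}p(1/q)$ and $\Theta=p^*/p$. Then the squared distance from $T$ to $\mathcal P_{2n-2}/p$ is $Q_\Theta(T)$.*

*Proof.* The function $\Theta$ is a finite Blaschke product. The functions $q^i\Theta$ form an orthonormal basis of $\Theta H^2$, whose orthogonal complement is $\mathcal P_{2n-1}/p$.

This complement contains $e=(\Theta-\Theta(0))/q$. We have $\|e\|^2=1-\Theta(0)^2$ and $\langle e,T\rangle=\langle\Theta,qT\rangle$. For $r\in\mathcal P_{2n-1}$,

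$$\langle e,r/p\rangle=\int\frac{q\,r(q)}{p^*(q)}\,d\mu .$$

Since $p^*$ is monic with all zeros inside the disc, this integral is the coefficient of $q^{2n-1}$ in $r$. Hence the orthogonal complement of $\mathcal P_{2n-2}/p$ is $\Theta H^2\oplus\mathbb Re$. Projecting $T$ onto it gives (3). ∎

For a stable linearised RON, $p=\det(I-Aq+Bq^2)$ has degree $2N$ and leading coefficient $D$. By Cramer's rule, every readout lies in $\mathcal P_{2N-2}/p$. Therefore

$$\mathcal E(T)\ge Q_\Theta(T),\qquad \Theta=p^*/p\in\mathcal S_\Delta.\tag{8}$$

**Lemma B.2.** *Let $p_1,\dots,p_n$ be pairwise coprime oscillator polynomials. Take a connected graph on the indices with $\beta_i\ne\beta_j$ on every edge. Then the functions $1/p_j$, together with the functions $q/(p_ip_j)$ for the edges, span $\mathcal P_{2n-2}/\prod_jp_j$.*

*Proof.* By partial fractions, this space consists of the sums $\sum_j(a_j+b_jq)/p_j$ with $\sum_jb_j/\beta_j=0$. On an edge, $p_i,p_j,q$ form a basis of $\mathcal P_2$. So the span contains $\mathcal P_2/(p_ip_j)$, and in particular $\beta_iq/p_i-\beta_jq/p_j$. By connectedness, these differences and the $1/p_j$ generate all the sums. ∎

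**Lemma B.3.** *Suppose that $b=0$ and that the oscillators form two layers, with connections only from the first to the second. Then the RON has the ESP. If $V$ is replaced by $\nu V$, then as $\nu\to0$ the stationary $y_k/\nu$ converges in $L^2$ to the position of the linearised RON with input weights $V$.*

*Proof.* Each layer is a stable linear filter applied to a bounded Lipschitz function of the input and the preceding layer. This gives the ESP. If $X_\nu\to X$ in $L^2$, then $\tanh(\nu X_\nu)/\nu\to X$ in $L^2$, by the Lipschitz bound and dominated convergence. Apply this to each layer in turn. ∎

**Proof of Theorem 3.2.** Let $n=\lceil(L+1)/2\rceil$. For $\deg T<L$, the form $Q_\varphi(T)$ depends only on $\varphi_0,\dots,\varphi_L$. At an arbitrarily small cost, replace $\varphi(q)$ by $\varphi(\rho q)$ with $\rho<1$. Then $\sup|\varphi|<1$.

*Choice of poles.* Run Schur's algorithm:

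$$f_0=\varphi,\qquad a_j=f_j(0),\qquad f_{j+1}=\frac{f_j-a_j}{q(1-a_jf_j)} .$$

All the $a_j$ lie in $(-1,1)$. Now run it backwards:

$$\Theta_{2n}=1,\qquad \Theta_j=\frac{a_j+q\Theta_{j+1}}{1+a_jq\Theta_{j+1}} .$$

By induction, $\Theta_j-f_j=O(q^{2n-j})$. Also $\Theta_j=P_j^*/P_j$, where $P_{2n}=1$, $P_j=P_{j+1}+a_jqP_{j+1}^*$, and $P_j^*$ is the reversal in degree $2n-j$. Each $P_j$ equals $1$ at the origin and has no zero in the closed disc.

Thus $p=P_0$ has degree $2n$ and leading coefficient $a_0=D$. Moreover $Q_{p^*/p}(T)=Q_\varphi(T)$ for $\deg T<L$.

The product of the roots of $p$ is positive, so its negative roots are even in number, and so are its positive roots. Pair conjugate roots, and pair real roots of equal sign. This factors $p$ into oscillator polynomials $p_1\cdots p_n$.

Increase $\beta_1$ slightly and define $\beta_0$ by $\beta_0^{\,n+1}\prod_{j\ge1}\beta_j=D$. Then $\max_{j\ge1}\beta_j<\beta_0<1$. Put $p_0=1+\beta_0q^2$, and perturb $\alpha_1,\dots,\alpha_n$ so that $p_0,\dots,p_n$ are pairwise coprime. These changes alter $Q_{p^*/p}$ arbitrarily little.

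*The network.* The first layer has oscillators $p_0,\dots,p_n$, all driven by the input. The second layer has $n$ copies of $p_0$, and the $j$-th copy is driven only by oscillator $j$. There are $2n+1\le L+3$ oscillators, with total damping $\Delta$.

Up to nonzero constants, the linearised positions are $1/p_0$, $1/p_j$ and $q/(p_0p_j)$. By Lemma B.2 for a star, they span

$$\mathcal P_{2n}/(p_0p)\supset\mathcal P_{2n-2}/p .$$

By Lemma B.1, the linearised error is at most $Q_{p^*/p}(T)$. Fix the optimal linearised readouts for $1,\dots,q^{L-1}$, extend them linearly in $T$, and apply Lemma B.3 with $\nu$ small. ∎

**Proof of Corollary 3.3.** The square roots of $\mathcal E_{\rm lin}$ and $Q_\varphi$ are 1-Lipschitz in $T$. The first claim follows from Theorems 3.1 and 3.2 by truncating $T$.

The term $i=\ell$ of (3) gives $Q_\varphi(q^\ell)\ge D^2$, with equality for $\varphi\equiv D$.

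For the exponential target,

$$Q_\varphi(T)=\varphi(a)^2+\frac{(1-a^2)(\varphi(a)-D)^2}{a^2(1-D^2)} .$$

As a function of the real number $\varphi(a)$, this has the stated minimum, at $\varphi(a)=D(1-a^2)/(1-a^2D^2)$. The function $\varphi(q)=(D-aDq)/(1-aD^2q)$ lies in $\mathcal S_\Delta$ and takes that value. ∎

## C Proof of Proposition 3.4

The lower bound is in Corollary 3.3. By Lemma B.3, it suffices to attain error $D^2$ with a linearised network of at most two layers.

**Unequal dampings.** Choose small, distinct $\alpha_j$ with $\sum_j\alpha_j(1-1/\beta_j)=0$. The $p_j$ are then distinct irreducible quadratics, hence coprime. For $p=\prod_jp_j$, logarithmic differentiation gives $\Theta'(0)=0$. So $Q_\Theta(1)=D^2$, and by Lemma B.1 some $H\in\mathcal P_{2N-2}/p$ has error $D^2$.

Put the oscillators with $\beta_i=\beta_1$ in the first layer and the others in the second. Lemma B.2, for the complete bipartite graph, gives

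$$H=\sum_{i\text{ first}}\frac{c_i}{p_i}+\sum_{j\text{ second}}\frac1{p_j}\Big(v_j+\sum_{i\text{ first}}w_{ji}\frac q{p_i}\Big).$$

This is a readout of the network with $V_i=1$, $V_j=v_j$ and $W_{ji}=w_{ji}/\tau^2$.

**Equal dampings.** Let ${n\brack i}$ be the Gaussian binomial coefficient in base $\beta^2$. The continuous $q$-Hermite polynomials in this base are defined by

$$H_n(\cos\theta)=\sum_{k=0}^n{n\brack k}e^{\mathrm i(n-2k)\theta}.$$

They are orthogonal on $[-1,1]$ (Ismail, 2005, Chapter 13). So $H_N$ has simple zeros $\xi_1,\dots,\xi_N$ in $(-1,1)$.

Take $W=0$, all $V_j=1$, and $\alpha_j=2\sqrt\beta\,\xi_j$. With $t=\sqrt\beta\,q$ and $\xi=(t+1/t)/2$, we have $p_j=2t(\xi-\xi_j)$. Hence

$$p=t^NH_N(\xi)=\sum_k{N\brack k}\beta^kq^{2k}.$$

The identity ${N\brack k}(1-\beta^{2(N-k)})=(1-\beta^{2N}){N-1\brack k}$ gives

$$p-Dp^*=(1-D^2)\,t^{N-1}H_{N-1}(\xi).$$

Thus $1-D\Theta=(1-D^2)H_{N-1}(\xi)/(tH_N(\xi))$. By partial fractions in $\xi$, this is a combination of the $1/p_j$. Its error is $\|D\Theta\|^2=D^2$. ∎

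## D Proof of Theorem 4.1

The following lemma contains the obstruction caused by equal dampings.

**Lemma D.1.** *Take a sequence of stable linearised RONs with $B=\beta I$ and $\beta\to1$. Suppose that the functions $\Theta$ of (8) converge coefficientwise to $\varphi$. Then, for every $T$,*

$$\limsup\big(\|T\|^2-\mathcal E(T)\big)\le2\int\big(\operatorname{Im}(qT)\big)^2\,\frac{1-|\varphi|^2}{1+|\varphi|^2}\,d\mu .$$

*Proof.* Ignoring networks with $V=0$, choose a readout $H=r/p$ with $\|H\|=1$ and $\langle H,T\rangle^2=\|T\|^2-\mathcal E(T)$. Put $R=qH$.

Since $B$ is scalar, $R$ is a rational function of $q^{-1}+\beta q$. Hence $R(1/q)=R(q/\beta)$. Define

$$G(q)=\Theta(q)R(1/q)=q^{2N-1}r(1/q)/p(q)\in H^2 .$$

On the circle $G=\Theta\bar R$, so $\|G\|=1$. As a power series, $G(q)=\Theta(q)R(q/\beta)$.

Pass to a subsequence that realises the upper limit and along which $R\to R_\infty$ weakly. Comparing coefficients gives $G\to\varphi R_\infty$ weakly. Also $\Theta\to\varphi$ in the weak-* topology of $L^\infty$.

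For complex $g\in L^2(\mu)$, expand the inequality $\|R-R_\infty-(\Theta-\varphi)g\|^2\ge0$. Using $|\Theta|=1$ and $R\bar\Theta=\bar G$, the three terms have the limits

$$\|R-R_\infty\|^2\to1-\|R_\infty\|^2,\qquad \|(\Theta-\varphi)g\|^2\to\int(1-|\varphi|^2)|g|^2d\mu,$$

$$\int(R-R_\infty)\overline{(\Theta-\varphi)g}\,d\mu\to\int\zeta\,\bar g\,d\mu,\qquad\text{where }\zeta=\bar\varphi\,(\bar R_\infty-R_\infty).$$

Take $g=\zeta/(1+\eta-|\varphi|^2)$ and let $\eta\downarrow0$. This yields

$$1-\|R_\infty\|^2\ge\int\frac{4|\varphi|^2(\operatorname{Im}R_\infty)^2}{1-|\varphi|^2}\,d\mu ,$$

with $\operatorname{Im}R_\infty=0$ almost everywhere on the set where $|\varphi|=1$.

Since $R_\infty(0)=0$, we have $\|R_\infty\|^2=2\int(\operatorname{Im}R_\infty)^2d\mu$. Therefore

$$2\int(\operatorname{Im}R_\infty)^2\,\frac{1+|\varphi|^2}{1-|\varphi|^2}\,d\mu\le1 .$$

Finally, $\langle H,T\rangle\to\langle R_\infty,qT\rangle=2\int\operatorname{Im}R_\infty\operatorname{Im}(qT)\,d\mu$. The Cauchy–Schwarz inequality completes the proof. ∎

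**Equal dampings, lower bound.** Take $W=0$, all $V_j=1$, $\beta=D^{1/N}$ and

$$\alpha_j=2\sqrt\beta\cos\frac{(2j-1)\pi}{2N}.$$

Then $p=1+Dq^{2N}$. In the notation of Appendix C, the positions span the functions $t^{N-1}P(\xi)/p$ with $P\in\mathcal P_{N-1}$. For $\ell<N-1$, the Chebyshev polynomial of degree $N-1-\ell$ gives the readout

$$H=\frac{q^\ell+\beta^{N-1-\ell}q^{2N-2-\ell}}{1+Dq^{2N}} .$$

Its coefficient at lag $\ell$ is $1$. Hence

$$m(\ell)\ge\|H\|^{-2}=\frac{1-D^2}{1+\beta^{2(N-1-\ell)}}\longrightarrow\frac{1-D^2}{1+D^2}=\tanh\Delta\qquad(N\to\infty).$$

**Equal dampings, upper bound.** Let $c>0$ be the plateau. Choose networks with $\min_{\ell<L}m(\ell)\ge c-1/L$. The readouts span at most $N$ dimensions, so $\sum_\ell m(\ell)\le N$. Thus $N\to\infty$ and $\beta\to1$.

Along a subsequence, $\Theta\to\varphi\in\mathcal S_\Delta$. Put $s=-\log|\varphi|$ on the circle. Subharmonicity gives $\int s\,d\mu\le\Delta$. For every $\ell$, Lemma D.1 gives

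$$c\le\int\big(1-\cos(2(\ell+1)\theta)\big)\tanh s(e^{\mathrm i\theta})\,d\mu .$$

Let $\ell\to\infty$. By the Riemann–Lebesgue lemma and concavity, $c\le\int\tanh s\,d\mu\le\tanh\Delta$.

**Arbitrary dampings.** By (8), $m(\ell)\le1-D^2$. Conversely, use the linearised two-layer network of Appendix B with $p=1+D'q^{2n}$, where $2n>L$ and $D'$ is slightly larger than $D$. It has two damping values. Since $\Theta=D'+O(q^{2n})$, it has $m(\ell)\ge1-D'^2$ for all $\ell<L$. ∎

## E Proof of Theorem 4.2

**Parts 1 and 2.** In the coordinates $(y,z)$ the update matrix is $I+O(\tau)$. So its eigenvalues $\lambda_i$ tend to $1$ uniformly, while $-\sum_i\log|\lambda_i|\to\Delta$. The function $\Theta$ is the product of the Blaschke factors $b_{\lambda_i}(q)=(q-\lambda_i)/(1-\bar\lambda_iq)$.

For fixed $q$ in the disc, the identity

$$1-|b_\lambda(q)|^2=\frac{(1-|\lambda|^2)(1-|q|^2)}{|1-\bar\lambda q|^2}$$

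shows that, as $\lambda\to1$,

$$-\log|b_\lambda(q)|=(1+o(1))\,(-\log|\lambda|)\,\operatorname{Re}\frac{1+q}{1-q}.\tag{9}$$

Hence $|\Theta|\to|\psi_\Delta|$ in the disc. Since $\Theta(0)>0$, a normal family argument gives $\Theta\to\psi_\Delta$.

Inequality (8) now gives the lower bound in part 1. Since $|\psi_\Delta|=1$ almost everywhere on the circle, Lemma D.1 gives part 2.

For attainment, use the linearised two-layer network of Appendix B, with connection weights $1$ and

$$n=\lfloor\Delta/\tau\rfloor,\qquad(\gamma_j,\varepsilon_j)=(1+j/n,\,1)\quad(1\le j\le n),\qquad(\gamma_0,\varepsilon_0)=(3,\tau).$$

For small $\tau$ the $p_j$ are distinct irreducible quadratics, and the total damping tends to $\Delta$. By Lemmas B.1 and B.2, the error is at most $Q_{\Theta}(T)$, where $\Theta$ is built from $p_1\cdots p_n$. By (9), this $\Theta$ tends to $\psi_\Delta$. The formula for $m(0)$ follows from $\psi_\Delta'(0)=-2\Delta e^{-\Delta}$.

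**Part 3.** We use two published results.

- *The net theorem* (Blumer et al., 1989). There is an absolute constant $K_0$ with the following property. For a class of VC dimension at most $d$, a sample of $M\ge K_0d$ independent points meets every set of the class that has probability at least $1/4$, except with a probability that tends to zero as $M\to\infty$. The positivity sets of a $d$-dimensional vector space of functions form such a class.
- *The Remez inequality* (Brudnyi and Ganzburg, 1973). If $P$ is a real polynomial of degree $n$ on a planar disc $\mathcal B$, and $E\subset\mathcal B$ is measurable, then $\sup_{\mathcal B}|P|\le(8|\mathcal B|/|E|)^n\sup_E|P|$.

The positive constants $K$ and $c_i$ below do not depend on $\tau$.

*Step 1: the residual.* The eigenvalues of an oscillator are $1+\tau s$, where $s^2+(\varepsilon+\tau\gamma)s+\gamma=0$. For a root with $\operatorname{Im}s>0$, we have $\gamma=|s|^2$ and $\varepsilon=-2\operatorname{Re}s-\tau|s|^2$. This change of variables has Jacobian $4\operatorname{Im}s$.

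So there is a closed disc $\mathcal B(s_0,2\rho)$ in the quadrant $\operatorname{Re}s<0<\operatorname{Im}s$ on which, for small $\tau$, the root $s_j$ has density equal to a fixed multiple of $\operatorname{Im}s$. On $\mathcal B=\mathcal B(s_0,\rho/64)$ this density varies by a factor less than $2$. With probability tending to one, at least $c_1/\tau$ of the roots fall in $\mathcal B$.

Let $f$ be the target $1$ minus its projection onto the positions. Then $\|f\|\le1$ and $\|f-1\|^2=m(0)$. Put $F=qf$ and $G(s)=F(1+\tau s)$. The coefficients of $1/p_j$ are $\operatorname{Im}\lambda_j^{\ell+1}/\operatorname{Im}\lambda_j$, where $\lambda_j=1+\tau s_j$. So the orthogonality of $f$ to $1/p_j$ says that $\operatorname{Im}G(s_j)=0$.

*Step 2: the residual is exponentially flat.* The bound $|F(q)|\le(1-|q|^2)^{-1/2}$ gives $|G|\le K\tau^{-1/2}$ on $\mathcal B(s_0,\rho)$. The Taylor polynomial $G_n$ of degree $n$ at $s_0$ therefore satisfies

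$$|G-G_n|\le\eta:=K\tau^{-1/2}64^{-n}\quad\text{on }\mathcal B .$$

Real harmonic polynomials of degree at most $n$ form a space of dimension $2n+1$. Take $n=\lfloor c_2/\tau\rfloor$ with $c_2$ small, and apply the net theorem to the roots in $\mathcal B$.

The two sets $\{\pm\operatorname{Im}G_n>\eta\}$ contain none of these roots. With probability tending to one, each therefore has conditional probability less than $1/4$. Then $|\operatorname{Im}G_n|\le\eta$ on at least a quarter of the area of $\mathcal B$. The Remez inequality gives $|\operatorname{Im}G|\le(32^n+1)\eta$ on $\mathcal B$.

By the Borel–Carathéodory inequality, for small $\tau$,

$$|F(q)-F(\lambda_0)|\le e^{-c_3/\tau}\quad\text{whenever }|q-\lambda_0|\le\tau\rho/128,\qquad\lambda_0=1+\tau s_0.\tag{10}$$

*Step 3: flatness forces memory.* It remains to show that (10) bounds $m(0)$ away from zero for small $\tau$. Suppose instead that (10) holds along a sequence with $\tau\to0$ and $m(0)\to0$. Then $F\to q$ in $H^2$. Along a subsequence,

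$$\Phi=\frac{F-F(\lambda_0)}{1+|F(\lambda_0)|}$$

converges in the complex Hardy space to a nonzero affine function $\Phi_\infty$ with $|\Phi_\infty|\le1$ on the disc.

Let $w$ be the Poisson integral of $\log^+|\Phi|$. Then $w\to0$ pointwise. The subharmonic function $\log|\Phi|-w$ is nonpositive, and it is at most $-c_3/\tau$ on the small disc in (10).

On the boundary of that small disc, the Green function $-\log|b_{\lambda_0}|$ is bounded by a constant. So the maximum principle gives, outside the small disc,

$$\log|\Phi|-w\le\frac{c_4}{\tau}\log|b_{\lambda_0}| .$$

Let $\tau\to0$ and use (9), noting that $-\log|\lambda_0|\sim\tau|\operatorname{Re}s_0|$. We obtain

$$|\Phi_\infty(x)|\le\exp\Big(-c_5\,\frac{1+x}{1-x}\Big)\qquad(0<x<1).$$

A nonzero affine function cannot vanish this fast as $x\to1$. This contradiction proves part 3. ∎
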